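# A Short Proof of the Analytic Solution of Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajima and Sugiyama showed that variational Bayesian matrix factorization shrinks each singular value of a fully observed matrix by a James-Stein term plus a term due to the prior. The established proofs first align the factors with the singular vectors, and then solve for and compare stationary points. This paper proves the whole theorem from a single lower bound on the free energy. For fixed posterior variances, the free energy dominates a squared loss with a weighted trace-norm penalty. Completing one square then separates the means from the variances, and what remains is strictly convex in the log-variances. Square and rectangular matrices, retained and discarded components, and repeated singular values are all covered by the same argument.

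## 1 Introduction

The *variational Bayesian* (VB) approach to matrix factorization requires the minimization of a non-convex free energy. When the matrix is fully observed, the minimizer can nevertheless be written down. The paper [1] stated, as its Theorem 1, that the VB estimator is a *positive-part James-Stein* shrinkage of the singular value decomposition (SVD), with a correction that is explicit for square matrices and bounded otherwise. The proof was omitted there, and a detailed analysis appeared in [2]. The paper [3] obtained the exact rectangular solution through a quartic equation. The paper [4] reduced it to a simple closed form, and the book [5, Chapter 6] gives a consolidated derivation.

The derivation in [4, 5] is the simplest one known to us. It first reduces the problem to one scalar problem for each singular component. It then solves the nonlinear stationarity equations separately for zero and nonzero means, determines when each solution exists, and compares their free energies. These works also allow more general priors and posteriors than [1], but the classification and comparison of stationary points remain in their proofs even in the setting of [1].

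In this paper, we replace these steps with one inequality, Eq.(18) below. It bounds the free energy from below by a constant plus nonnegative terms, and the claimed solution attains that constant. Thus existence and global optimality follow together, and no competing stationary point is ever computed. The only imported results beyond elementary calculus and linear algebra are the maximum-entropy property of the Gaussian and Mirsky's inequality for singular values.

Several ingredients have precedents. The passage from Gaussian priors on the factors to the *trace norm* goes back to [6]. Its weighted version, our Lemma 1, was proved in an equivalent form in [7] by means of superstochastic matrices; we include a short majorization proof. The papers [8, 9] solved weighted trace-norm denoising by thresholding singular values, and the paper [10] related VB factorizations to penalized estimation. The paper [11] optimized the means before the variances in a linear variational autoencoder, where only one factor is random. The closed form in our Theorem 2 is that of [4] in different notation. What we contribute is the proof, in particular the completed square that reduces the remaining problem to a convex one on both sides of the threshold.

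## 2 Variational Bayesian Approach to Matrix Factorization

In this section, we set up the optimization problem and state the two classical facts that we use.

### 2.1 Formulation

Let $Z\in\mathbb R^{L\times M}$ be the complete observation matrix, and let $H=\min(L,M)$ and $K=\max(L,M)$. The factors $A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H}$ and $B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H}$ have the likelihood and priors

$$p(Z|A,B)\propto\exp\left(-\tfrac1{2\sigma^2}\|Z-BA^\top\|_{\rm Fro}^2\right),\tag{1}$$

$$\phi(A)\propto\exp\left(-\tfrac1{2c_a^2}\|A\|_{\rm Fro}^2\right),\qquad \phi(B)\propto\exp\left(-\tfrac1{2c_b^2}\|B\|_{\rm Fro}^2\right),\tag{2}$$

where $\sigma,c_a,c_b>0$. We abbreviate

$$\lambda_a=\frac{\sigma^2}{c_a^2},\qquad\lambda_b=\frac{\sigma^2}{c_b^2},\qquad\lambda=\sqrt{\lambda_a\lambda_b}=\frac{\sigma^2}{c_ac_b}.$$

An SVD of $Z$ is written as

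$$Z=\sum_{h=1}^H\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\gamma_1\ge\dots\ge\gamma_H\ge0.\tag{3}$$

### 2.2 VB Estimation

Let $\langle\cdot\rangle_r$ denote expectation under a density $r$. A *VB posterior* is a global minimizer of the *free energy* over column-wise independent densities:

$$F(r)=\left\langle\log\frac{r(A,B)}{p(Z|A,B)\phi(A)\phi(B)}\right\rangle_r,\qquad r(A,B)=\prod_{h=1}^Hr(\boldsymbol a_h)r(\boldsymbol b_h).\tag{4}$$

The *VB estimator* is the corresponding mean $\widehat X=\langle BA^\top\rangle_r$. Note that stationarity alone does not determine $\widehat X$, since a stationary point with zero means exists for every $Z$. We will see that the minimizers are Gaussian:

$$r(A,B)=\prod_{h=1}^H\mathcal N_M(\boldsymbol a_h;\boldsymbol\mu_{a_h},\Sigma_{a_h})\,\mathcal N_L(\boldsymbol b_h;\boldsymbol\mu_{b_h},\Sigma_{b_h}).\tag{5}$$

### 2.3 Two Classical Inequalities

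The *total variance* of a random vector is the trace of its covariance matrix. For $X\in\mathbb R^{L\times M}$, let $s_1(X)\ge\dots\ge s_H(X)$ be its singular values and $\|X\|_{\rm tr}=\sum_hs_h(X)$ its trace norm.

**Proposition 1 (Maximum entropy).** [12] *A density on $\mathbb R^d$ with total variance $u$ has differential entropy at most $\frac d2\log(2\pi eu/d)$. Equality holds exactly for the Gaussians with covariance $(u/d)I_d$.*

**Proposition 2 (Mirsky's inequality).** [13] *For all $X,Y\in\mathbb R^{L\times M}$,*

$$\sum_{h=1}^H|s_h(X)-s_h(Y)|\le\|X-Y\|_{\rm tr},\qquad\sum_{h=1}^H\big(s_h(X)-s_h(Y)\big)^2\le\|X-Y\|_{\rm Fro}^2.$$

## 3 Analysis of the VB Solution

In this section, we first state the theorem of [1] and deduce it from an exact description of the VB posteriors. We then prove that description.

### 3.1 Analytic Form of the Solution

**Shrinkage Theorem:** Our goal is the following result.

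**Theorem 1.** [1] *A VB posterior exists, and every VB posterior gives the same estimator*

$$\widehat X=\sum_{h=1}^H\widehat\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\widehat\gamma_h=\max\left\{0,\left(1-\frac{K\sigma^2}{\gamma_h^2}\right)\gamma_h-\Delta_h\right\},\tag{6}$$

*where $\widehat\gamma_h$ is read as $0$ if $\gamma_h=0$, and*

$$\Delta_h=\lambda\qquad(L=M),\tag{7}$$

$$0\le\Delta_h\le\lambda\left(\sqrt{\tfrac KH}+\tfrac{K}{c_ac_b(K-H)H}\gamma_h\right)\qquad(L\ne M).\tag{8}$$

*If $L=M$, then up to relabeling of $h$ and the choice of the SVD, the VB posterior is Eq.(5) with*

$$\boldsymbol\mu_{a_h}=\sqrt{\tfrac{c_a}{c_b}\widehat\gamma_h}\,\boldsymbol\omega_{a_h},\quad\boldsymbol\mu_{b_h}=\sqrt{\tfrac{c_b}{c_a}\widehat\gamma_h}\,\boldsymbol\omega_{b_h},\quad\Sigma_{a_h}=\frac{c_a\,y_h}{c_bK}I_K,\quad\Sigma_{b_h}=\frac{c_b\,y_h}{c_aK}I_K,\tag{9}$$

$$y_h=\tfrac12\left\{\sqrt{(\widehat\gamma_h+\lambda)^2+4\sigma^2K}-(\widehat\gamma_h+\lambda)\right\}.\tag{10}$$

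**Exact Posterior:** For $\gamma>0$, let

$$\tau(\gamma)=\frac{(L+M)\sigma^2}{2\gamma}+\sqrt{\frac{(L-M)^2\sigma^4}{4\gamma^2}+\lambda^2}.$$

This is the root of

$$\left(\tau-\frac{L\sigma^2}\gamma\right)\left(\tau-\frac{M\sigma^2}\gamma\right)=\lambda_a\lambda_b\tag{11}$$

at which both factors are positive. The function $\gamma-\tau(\gamma)$ increases continuously and strictly from $-\infty$ to $\infty$, so it has a unique zero $\underline\gamma>0$, the *VB threshold*. Define

$$\eta_h=\max(\gamma_h,\underline\gamma),\qquad\tau_h=\tau(\eta_h),\qquad\widehat\gamma_h=\eta_h-\tau_h,\qquad\delta_h=\frac1{\lambda_a}\left(\tau_h-\frac{L\sigma^2}{\eta_h}\right)>0.\tag{12}$$

By construction,

$$\widehat\gamma_1\ge\dots\ge\widehat\gamma_H\ge0\qquad\text{and}\qquad(\eta_h-\gamma_h)\widehat\gamma_h=0.\tag{13}$$

**Theorem 2.** *For all $L$ and $M$, the VB posteriors are, up to relabeling of $h$, exactly the densities (5) with*

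$$\boldsymbol\mu_{a_h}=\sqrt{\widehat\gamma_h\delta_h}\,\boldsymbol\omega_{a_h},\quad\boldsymbol\mu_{b_h}=\sqrt{\widehat\gamma_h/\delta_h}\,\boldsymbol\omega_{b_h},\quad\Sigma_{a_h}=\frac{\sigma^2\delta_h}{\eta_h}I_M,\quad\Sigma_{b_h}=\frac{\sigma^2}{\delta_h\eta_h}I_L,\tag{14}$$

*where the scalars are given by Eq.(12) and the singular vectors come from any SVD of $Z$.*

*Proof of Theorem 1 from Theorem 2.* Eq.(14) gives $\widehat X=\sum_h\widehat\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$. This matrix does not depend on the chosen SVD, because $\widehat\gamma_h$ is a function of $\gamma_h$ that vanishes at $\gamma_h=0$.

For $\gamma_h>0$, Eq.(12) says that $\widehat\gamma_h=\max\{0,\gamma_h-\tau(\gamma_h)\}$. This is Eq.(6) with $\Delta_h=\tau(\gamma_h)-K\sigma^2/\gamma_h>0$, and Eq.(11) becomes

$$\Delta_h\left(\Delta_h+\frac{(K-H)\sigma^2}{\gamma_h}\right)=\lambda^2.$$

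Hence $\Delta_h=\lambda$ if $L=M$. Otherwise $0<\Delta_h<\lambda$, which is stronger than Eq.(8). For $\gamma_h=0$, the value of $\Delta_h$ is immaterial and we may take $\Delta_h=\lambda$.

Finally, let $L=M$ and put $y_h=K\sigma^2/\eta_h$. Then $\tau_h=y_h+\lambda$ and $\delta_h=\lambda/\lambda_a=c_a/c_b$, so Eq.(14) becomes Eq.(9). Moreover, $y_h(y_h+\widehat\gamma_h+\lambda)=y_h\eta_h=K\sigma^2$, and the positive root of this equation is Eq.(10). $\square$

### 3.2 Global Minimization of the Free Energy

Here, we prove Theorem 2. We express the free energy through means and variances, prepare one lemma for each, and combine the two lemmas by completing a square.

**Reduction to Means and Variances:** Let $r$ be a product density with $F(r)<\infty$. Since the likelihood is bounded, $r$ has finite Kullback-Leibler divergence from the Gaussian prior, and hence finite second moments. Let $\boldsymbol\mu_{a_h},\boldsymbol\mu_{b_h}$ be the means of $\boldsymbol a_h,\boldsymbol b_h$, and let $u_h,v_h>0$ be their respective total variances. Put

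$$X=\sum_h\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top,\qquad w(u,v)=\sqrt{(u+\lambda_b)(v+\lambda_a)},\qquad w_h=w(u_h,v_h).$$

By independence,

$$\left\langle\|Z-BA^\top\|_{\rm Fro}^2\right\rangle_r=\|Z-X\|_{\rm Fro}^2+\sum_h\left(v_h\|\boldsymbol\mu_{a_h}\|^2+u_h\|\boldsymbol\mu_{b_h}\|^2+u_hv_h\right).$$

Up to a constant, the priors contribute $\sum_h\{\lambda_a(\|\boldsymbol\mu_{a_h}\|^2+u_h)+\lambda_b(\|\boldsymbol\mu_{b_h}\|^2+v_h)\}$ to $2\sigma^2F(r)$. Bounding the entropies by Proposition 1, we obtain $2\sigma^2F(r)\ge f+C$, where $C$ does not depend on $r$ and

$$f=\|Z-X\|_{\rm Fro}^2+\sum_h\Big\{(v_h+\lambda_a)\|\boldsymbol\mu_{a_h}\|^2+(u_h+\lambda_b)\|\boldsymbol\mu_{b_h}\|^2+w_h^2-\sigma^2\log\big(u_h^Mv_h^L\big)\Big\}.\tag{15}$$

Equality holds exactly for the densities (5) with $\Sigma_{a_h}=(u_h/M)I_M$ and $\Sigma_{b_h}=(v_h/L)I_L$. It therefore suffices to find the minimizers of $f$ over all means and all $u_h,v_h>0$.

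**Lemma for the Means:** The first lemma compares an arbitrary factorization with the SVD.

**Lemma 1.** *If $X=\sum_{h=1}^H\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top$ and $0\le w_1\le\dots\le w_H$, then*

$$\sum_hw_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|\ge\sum_hw_hs_h(X).$$

*Proof.* The matrix $X_k=\sum_{h<k}\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top$ has $s_h(X_k)=0$ for $h\ge k$. Proposition 2 and the triangle inequality give

$$\sum_{h\ge k}s_h(X)\le\|X-X_k\|_{\rm tr}\le\sum_{h\ge k}\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|.$$

Multiply by $w_k-w_{k-1}\ge0$, where $w_0=0$, and sum over $k=1,\dots,H$. $\square$

**Lemma for the Variances:** The total variances in Eq.(14) are

$$u_h^*=\frac{M\sigma^2\delta_h}{\eta_h},\qquad v_h^*=\frac{L\sigma^2}{\delta_h\eta_h}.\tag{16}$$

At $\gamma=\eta_h$, the first factor in Eq.(11) is $\lambda_a\delta_h$, so the second is $\lambda_b/\delta_h$. Rearranging these two relations, we have

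$$v_h^*+\lambda_a=\tau_h/\delta_h,\qquad u_h^*+\lambda_b=\tau_h\delta_h,\qquad\text{and thus}\quad w(u_h^*,v_h^*)=\tau_h.\tag{17}$$

**Lemma 2.** *The point $(u_h^*,v_h^*)$ is the unique minimizer over $u,v>0$ of*

$$\Phi_h(u,v)=2\eta_hw(u,v)-\sigma^2\log\big(u^Mv^L\big)+\gamma_h^2-\eta_h^2.$$

*Proof.* As is usual in geometric programming, write $u=e^\alpha$ and $v=e^\beta$. Then $\log w=\frac12\log(e^\alpha+\lambda_b)+\frac12\log(e^\beta+\lambda_a)$ is strictly convex in $(\alpha,\beta)$. Hence so are $w$ and $\Phi_h$, and it suffices to check stationarity. By Eqs.(16) and (17), at $(u_h^*,v_h^*)$ we have

$$\frac{\partial\Phi_h}{\partial u}=\frac{\eta_h}{\delta_h}-\frac{M\sigma^2}{u_h^*}=0,\qquad\frac{\partial\Phi_h}{\partial v}=\eta_h\delta_h-\frac{L\sigma^2}{v_h^*}=0.\qquad\square$$

**Lower Bound and Its Attainment:** Since $f$ is invariant under relabeling of the components, we may assume $w_1\le\dots\le w_H$. Write $s_h=s_h(X)$. The arithmetic-geometric mean inequality gives

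$$(v_h+\lambda_a)\|\boldsymbol\mu_{a_h}\|^2+(u_h+\lambda_b)\|\boldsymbol\mu_{b_h}\|^2\ge2w_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|.$$

We apply Lemma 1 to the sum of these terms and Proposition 2 to $\|Z-X\|_{\rm Fro}^2$, and then complete the square:

$$\begin{aligned}f&\ge\sum_h\Big\{(\gamma_h-s_h)^2+2w_hs_h+w_h^2-\sigma^2\log\big(u_h^Mv_h^L\big)\Big\}\\&=\sum_h\Big\{(s_h+w_h-\eta_h)^2+2(\eta_h-\gamma_h)s_h+\Phi_h(u_h,v_h)\Big\}\\&\ge\sum_h\Phi_h(u_h^*,v_h^*).\end{aligned}\tag{18}$$

The last step uses $\eta_h\ge\gamma_h$ and Lemma 2.

At the point (14), Eqs.(13) and (17) give $s_h=\widehat\gamma_h$ and $w_h=\tau_h$. Also, $\|Z-X\|_{\rm Fro}^2=\sum_h(\gamma_h-\widehat\gamma_h)^2$, and each of the first two terms in the braces of Eq.(15) equals $\tau_h\widehat\gamma_h$. So the first inequality in Eq.(18) is an equality. The second is also an equality, because $\widehat\gamma_h+\tau_h=\eta_h$ and $(\eta_h-\gamma_h)\widehat\gamma_h=0$. Thus Eq.(14) is a global minimizer for every SVD of $Z$.

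**Uniqueness:** Conversely, take any minimizer of $f$, labeled so that $w_1\le\dots\le w_H$. Equality in Eq.(18) forces $(u_h,v_h)=(u_h^*,v_h^*)$ and $s_h=\eta_h-\tau_h=\widehat\gamma_h$. It remains to identify the means.

Their lengths follow from $\partial f/\partial v_h=\partial f/\partial u_h=0$ together with Eqs.(16) and (17):

$$\|\boldsymbol\mu_{a_h}\|^2=\frac{L\sigma^2}{v_h^*}-(u_h^*+\lambda_b)=\widehat\gamma_h\delta_h,\qquad\|\boldsymbol\mu_{b_h}\|^2=\frac{M\sigma^2}{u_h^*}-(v_h^*+\lambda_a)=\widehat\gamma_h/\delta_h.$$

Let $n$ be the number of positive $\widehat\gamma_h$. The means vanish for $h>n$, so we are done if $n=0$. For $h\le n$, let $\boldsymbol p_h$ and $\boldsymbol q_h$ be the unit vectors along $\boldsymbol\mu_{b_h}$ and $\boldsymbol\mu_{a_h}$, and collect them as the columns of $P$ and $Q$. Then $X=P\Gamma Q^\top$ with $\Gamma=\mathrm{diag}(\widehat\gamma_1,\dots,\widehat\gamma_n)$.

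The $n\times n$ matrix $\Gamma P^\top P\Gamma Q^\top Q$ has the same nonzero eigenvalues as $X^\top X$, namely $\widehat\gamma_1^2,\dots,\widehat\gamma_n^2$. Taking its determinant, we obtain

$$\det(P^\top P)\det(Q^\top Q)=1.$$

Both Gram matrices have trace $n$. By the arithmetic-geometric mean inequality for their eigenvalues, each determinant is at most one, with equality only for $I_n$. Hence $P^\top P=Q^\top Q=I_n$.

Finally, by Eq.(17), stationarity of $f$ in $\boldsymbol\mu_{b_h}$ and $\boldsymbol\mu_{a_h}$ reads

$$(Z-X)\boldsymbol q_h=\tau_h\boldsymbol p_h,\qquad(Z-X)^\top\boldsymbol p_h=\tau_h\boldsymbol q_h\qquad(h\le n).$$

Since $\widehat\gamma_h+\tau_h=\gamma_h$ for $h\le n$, we have $Z\boldsymbol q_h=\gamma_h\boldsymbol p_h$ and $Z^\top\boldsymbol p_h=\gamma_h\boldsymbol q_h$. These are orthonormal singular pairs of $Z$ for $\gamma_1,\dots,\gamma_n$. An SVD of $Z$ restricted to their orthogonal complements completes them to a decomposition (3), for which Eq.(14) holds. This proves Theorem 2. $\square$

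## 4 Conclusions

We have proved the shrinkage theorem of [1] in full, including the form of the posterior, from one lower bound on the free energy. The key step was to complete the square around $\max(\gamma_h,\underline\gamma)$. This treats retained and discarded components together and leaves a strictly convex problem in the log-variances. The same argument recovers the exact rectangular solution of [4].

The proof relies on the column-wise independence and the common prior variances assumed in [1]. A natural next step is to look for an equally short argument under the weaker matrix-wise independence treated in [3].
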